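# Sharp Worst-Case Limits of Gradient Inequalities in Linear Relaxations for Quadratic Unconstrained Binary Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mallach recently proposed to strengthen a linear relaxation of Quadratic Unconstrained Binary Optimization by the gradient inequalities of a diagonal convexification of the objective. We determine the largest gain that this can produce. Let $L$, $S$ and $H$ be the linear, the elementary semidefinite and the hybrid bound, each measured from the termwise lower bound of the Ising form. For Maximum Cut, these are bounds on the weight of the uncut edges.

We prove $H\le L+S$ for every linear relaxation at least as tight as the standard linearization. With triangle inequalities and the convexification of the QCR method, the supremum of $H/\max\{L,S\}$ on at most $n$ variables is $2-\Theta(1/\log n)$. The matching examples are unweighted Maximum Cut instances with one vertex fixed, although no gain is possible when no vertex is fixed. On them, one gradient inequality makes the standard linearization exact, while variable branching with the two separate bounds can need exponentially many nodes. For unshifted bounds, nonnegative off-diagonal costs and $n\ge3$, the largest improvement factor in the same setting is exactly $n/3$.

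## 1 Introduction

An instance of Quadratic Unconstrained Binary Optimization (QUBO) consists of a symmetric matrix $A\in\mathbb R^{n\times n}$ and a vector $b\in\mathbb R^n$. It asks for the minimum $\gamma^*$ of $\gamma(x):=x^{\mathsf T}Ax+b^{\mathsf T}x$ over $\{0,1\}^n$. Exact solvers depend on lower bounds for $\gamma^*$. Two common sources are linear programming (LP) relaxations and convexifications of $\gamma$. The best diagonal convexification is found by the Quadratic Convex Reformulation (QCR) method [2], and it attains the elementary semidefinite programming (SDP) bound.

Mallach [12] combines the two by requiring the linearized objective to lie above every tangent plane of the convexification. These *gradient inequalities* need no additional variables. He asks by how much the resulting hybrid bound can exceed the better of its two ingredients. His experiments show gains of varying size, and his Theorem 3 shows that there is no gain over the triangle relaxation and the convexification for the usual encoding of Maximum Cut. A bound on the gain for general instances is not given there.

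In this paper, we answer the worst-case version of this question. A ratio of bounds requires a reference value. Our main reference is the trivial bound $\tau$ obtained by writing $\gamma$ in $\pm1$ variables and minimizing each term separately. For Maximum Cut with nonnegative weights, $\gamma^*-\tau$ is the minimum weight of uncut edges. Let $L$, $S$ and $H$ be the amounts by which the LP, SDP and hybrid bounds exceed $\tau$.

First, we show that gradient inequalities can at best add the two bounds. For every relaxation contained in the standard linearization and every diagonal convexification,
$$H\le L+S .$$
With triangle inequalities, this improves to $H\le L+(1-c/\log n)S$. For the triangle relaxation, we also bound the gain by the roof dual value above $\tau$. This extends the QCR case of Mallach's theorem to a quantitative statement about all instances.

Second, we construct instances that attain the limit asymptotically, for every positive proportion between $L$ and $S$. They arise from unweighted Maximum Cut by fixing one vertex. Fixing it changes neither the optimum nor the triangle and SDP bounds, but it can raise $H$ from about half of $\gamma^*-\tau$ to all of it. Consequently, the worst-case ratio for the triangle relaxation with the QCR method is $2-\Theta(1/\log n)$. The same construction separates the hybrid bound exponentially from variable branching with the two separate bounds.

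Finally, we consider unshifted bounds for nonnegative off-diagonal costs, the class with the largest gains reported in [12]. There, the sharp factor is $n/3$.

Section 2 fixes notation and discusses related work. Section 3 proves the upper limits, and Section 4 presents the matching construction. Section 5 treats nonnegative off-diagonal costs, and Section 6 concludes.

## 2 Preliminaries and Related Work

Throughout, $n\ge2$, and $\mathbf 1$ is the all-ones vector. For symmetric $X$, the linearized objective is $g(x,X):=\langle A,X\rangle+b^{\mathsf T}x$.

### 2.1 Convexifications and the Semidefinite Relaxation

A *convexification* of $\gamma$ is a function
$$f(x)=\gamma(x)+\sum_i u_i(x_i^2-x_i)\qquad\text{with}\qquad Q:=A+\mathrm{Diag}(u)\succeq0 .$$
These are exactly the convex quadratic functions that agree with $\gamma$ on $\{0,1\}^n$, so they include all underestimators admitted in [12]. We write $f^*_{\rm QP}$ for the minimum of $f$ on $[0,1]^n$.

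A pair $(x,X)$ is *SDP-feasible* if $\mathrm{diag}(X)=x$ and $X\succeq xx^{\mathsf T}$. Let $g^*_{\rm SDP+Eq}$ be the minimum of $g$ over these pairs. Every SDP-feasible pair has $x\in[0,1]^n$ and satisfies
$$g(x,X)-f(x)=\langle Q,X-xx^{\mathsf T}\rangle\ge0 .\tag{1}$$
Hence $f^*_{\rm QP}\le g^*_{\rm SDP+Eq}$. The QCR method achieves equality [2], and we call any $f$ with equality a *QCR convexification*. We will recognize it by complementary slackness.

**Lemma 1.** *Let $f$ be a convexification with matrix $Q$, and let $\bar x\in(0,1)^n$ satisfy $\nabla f(\bar x)=0$. Suppose that $\Sigma\succeq0$ has diagonal entries $\bar x_i(1-\bar x_i)$ and that $Q\Sigma=0$. Then $f$ is the unique QCR convexification.*

*Proof.* The pair $(\bar x,\bar x\bar x^{\mathsf T}+\Sigma)$ is SDP-feasible, and by (1) its value is $f(\bar x)=f^*_{\rm QP}$. Thus it is optimal, and $f$ is a QCR convexification. Let $f'$ be another one, with matrix $Q'$. Then $\langle Q',\Sigma\rangle=g^*_{\rm SDP+Eq}-f'(\bar x)\le0$, so $Q'\Sigma=0$. As $Q'-Q$ is diagonal and $\Sigma$ has a positive diagonal, $Q'=Q$. □

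### 2.2 Linear Relaxations and the Hybrid Bound

The standard linearization $P_{\rm Lin}$ is defined by $\mathrm{diag}(X)=x$ and the McCormick inequalities
$$\max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}\qquad(i<j).$$
Its optimal value $g^*_{\rm Lin}$ is the roof dual bound [10]. The set $P_{\rm Tr}$ is defined by the triangle inequalities [13], recalled in (3) below. The minimum of $g$ on $P_{\rm Lin}\cap P_{\rm Tr}$ is denoted by $g^*_{\rm Lin+Tr}$.

By a *relaxation* we mean a polytope $P\subseteq P_{\rm Lin}$ that contains $(x,xx^{\mathsf T})$ for all binary $x$. Its bound is $g^*_P:=\min_Pg$. The hybrid method adds the inequalities
$$g(x,X)\ge f(y)+\nabla f(y)^{\mathsf T}(x-y)\qquad\text{for all }y\in[0,1]^n .$$
By convexity, the resulting bound is
$$g^*_{\nabla+P}=\min\{g(x,X):(x,X)\in P,\ g(x,X)\ge f(x)\}.$$
It lies between $\max\{g^*_P,f^*_{\rm QP}\}$ and $\gamma^*$.

### 2.3 The Signed Graph of an Instance

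We use the standard correspondence between QUBO and cut problems [5]. Let $V=\{0,\dots,n\}$ and $x_0:=0$. Put $\omega_{0i}:=(A\mathbf 1+b)_i$ for $i\ge1$, and $\omega_{ij}:=-A_{ij}$ for $1\le i<j$. On binary points,
$$\gamma(x)=\sum_{0\le i<j\le n}\omega_{ij}(x_i-x_j)^2 .$$
The *termwise bound* is $\tau:=\sum_{i<j}\min\{\omega_{ij},0\}$. The pairs with $\omega_{ij}\ne0$ form the edge set $E$, with weights $w_{ij}:=|\omega_{ij}|$ and signs $\sigma_{ij}:=\mathrm{sign}(\omega_{ij})$.

A pair $(x,X)$ with $\mathrm{diag}(X)=x$ corresponds to a symmetric matrix $Y$ on $V$ with unit diagonal, where $Y_{0i}=1-2x_i$ and $Y_{ij}=1-2x_i-2x_j+4X_{ij}$. In these terms,
$$g(x,X)-\tau=\sum_{ij\in E}w_{ij}\,d_{ij}(Y),\qquad d_{ij}(Y):=\tfrac12(1-\sigma_{ij}Y_{ij}).\tag{2}$$
The pair is SDP-feasible if and only if $Y\succeq0$, that is, $Y$ is a *correlation matrix*. It lies in $P_{\rm Lin}\cap P_{\rm Tr}$ if and only if
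$$1+\epsilon_i\epsilon_jY_{ij}+\epsilon_j\epsilon_lY_{jl}+\epsilon_i\epsilon_lY_{il}\ge0\tag{3}$$
for all distinct $i,j,l\in V$ and all signs $\epsilon_i,\epsilon_j,\epsilon_l$. The triples containing $0$ describe $P_{\rm Lin}$.

We call a symmetric matrix *metric* if it has unit diagonal, has entries in $[-1,1]$, and satisfies (3). A block diagonal matrix with metric blocks is metric, because a triple that meets several blocks has at most one nonzero entry in (3).

For $x\in[0,1]^n$, set $t_i:=1-2x_i$ for $i\in V$, and define
$$\mu_{ij}(x):=\tfrac12|t_i-\sigma_{ij}t_j|,\qquad \mu(x):=\sum_{ij\in E}w_{ij}\,\mu_{ij}(x).$$
The function $\mu$ is convex. The inequalities (3) for the triples containing $0$ give
$$d_{ij}(Y)\ge\mu_{ij}(x)\quad\text{and}\quad g(x,X)-\tau\ge\mu(x)\qquad\text{on }P_{\rm Lin}.\tag{4}$$
Our shifted bounds, all nonnegative, are
$$R:=g^*_{\rm Lin}-\tau,\qquad L:=g^*_P-\tau,\qquad S:=g^*_{\rm SDP+Eq}-\tau,\qquad H:=g^*_{\nabla+P}-\tau .$$

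### 2.4 Related Work

The closest earlier result is Theorem 3 of [12]. It states that $g^*_{\nabla+P}=\max\{g^*_P,f^*_{\rm QP}\}$ if $P=P_{\rm Lin}\cap P_{\rm Tr}$, $A\mathbf 1=0$ and $b=0$. Cuts from several diagonal perturbations were studied by Dong [6]. Günlük et al. [9] use all semidefinite cuts supported on the sparsity pattern. That family is larger than the gradient inequalities, and our upper limits are not claimed for it. Boland et al. [3] compare the McCormick relaxation with the convex hull, and Watanabe et al. [15] compare it with its full semidefinite strengthening. Neither comparison concerns the hybrid bound.

Several of our tools are known. Splitting SDP vectors along a distinguished direction is common in rounding algorithms, see [7]. The threshold argument in Lemma 4 is the usual one behind the half-integrality of the roof dual [10]. Lemma 5 is due to Garg, Vazirani and Yannakakis [8]. The weakness of the triangle relaxation on graphs with few short odd cycles goes back to [14], and the behavior of the eigenvalue bound on odd cycles to [4]. Our core graph is a quotient of the cube by a linear code, a device that Khot and Naor [11] used for metric embeddings.

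## 3 Upper Limits on the Gain from Gradient Inequalities

### 3.1 How Far a Point Can Be Underrated

In the terminology of [12], a point is *underrated* if $g(x,X)<f(x)$. Such a point can be repaired without changing $x$.

**Lemma 2.** *Every $(x,X)\in P$ satisfies $g^*_{\nabla+P}\le\max\{g(x,X),f(x)\}$.*

*Proof.* This is clear if $g(x,X)\ge f(x)$. Otherwise, let $X'$ be the second moment matrix of independent binary variables with means $x$. Then $(x,X')$ lies in $P$ and is SDP-feasible, so $g(x,X')\ge f(x)$ by (1). Some point on the segment from $(x,X)$ to $(x,X')$ therefore has value exactly $f(x)$, and it satisfies all gradient inequalities. □

The next lemma is the key to the upper limits. Together with (4), it shows that no point of $P_{\rm Lin}$ is underrated by more than $S$.

**Lemma 3.** *Let $x\in[0,1]^n$ and $\kappa_{ij}:=\sqrt{(1-t_i^2)(1-t_j^2)}$. For every convexification $f$ and every correlation matrix $Y$ on $V$,*
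$$f(x)-\tau\le\sum_{ij\in E}w_{ij}\Big[\big(1-\tfrac12\kappa_{ij}\big)\mu_{ij}(x)+\kappa_{ij}\,d_{ij}(Y)\Big].\tag{5}$$
*In particular, $f(x)-\tau\le\mu(x)+S$.*

*Proof.* Define $\hat Y_{ij}:=t_it_j+\kappa_{ij}Y_{ij}$ for $i,j\in V$. This is a sum of two positive semidefinite matrices, and it has unit diagonal. Since $t_0=1$, we have $\hat Y_{0i}=t_i$. So $\hat Y$ corresponds to an SDP-feasible pair with first component $x$. By (1) and (2), $f(x)-\tau\le\sum w_{ij}d_{ij}(\hat Y)$.

Fix an edge $ij$. Choose $\alpha,\beta\in[0,\pi]$ with $\cos\alpha=t_i$ and $\cos\beta=\sigma_{ij}t_j$, and put $p:=\sin\frac{\alpha+\beta}2$ and $q:=|\sin\frac{\alpha-\beta}2|$. Then $pq=\mu_{ij}(x)$ and $p^2-q^2=\sin\alpha\sin\beta=\kappa_{ij}$. Moreover,
$$d_{ij}(\hat Y)=\tfrac12(1-\sigma_{ij}t_it_j-\kappa_{ij})+\kappa_{ij}d_{ij}(Y)=q^2+\kappa_{ij}d_{ij}(Y).$$
As $0\le p\le1$, we have $q^2=p^2-\kappa_{ij}\le p^2(1-\kappa_{ij})$, and thus $q\le p(1-\frac12\kappa_{ij})$. Multiplying by $q$ gives $q^2\le(1-\frac12\kappa_{ij})\mu_{ij}(x)$, which proves (5).

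For the last claim, take $Y$ optimal for the SDP and use $0\le\kappa_{ij}\le1$. □

The triangle relaxation has an analogous property.

**Lemma 4.** *Let $P=P_{\rm Lin}\cap P_{\rm Tr}$. For every $x\in[0,1]^n$, there is an $X$ with $(x,X)\in P$ and $g(x,X)-\tau\le\mu(x)+L$.*

*Proof.* Let $Y^*$ be optimal for $P$, and let $U$ be uniform on $(0,1)$. Put $\eta_i:=\mathrm{sign}(t_i)$ if $|t_i|\ge U$, and $\eta_i:=0$ otherwise. Let $Y^U_{ij}$ equal $Y^*_{ij}$ if $\eta_i=\eta_j=0$, and $\eta_i\eta_j$ otherwise. This matrix is block diagonal with metric blocks, and
$$d_{ij}(Y^U)\le\tfrac12|\eta_i-\sigma_{ij}\eta_j|+d_{ij}(Y^*).$$
For fixed $U$, the map $t_i\mapsto\eta_i$ is odd and nondecreasing, and $\mathbb E\,\eta_i=t_i$. Hence $\mathbb E|\eta_i-\sigma_{ij}\eta_j|=|t_i-\sigma_{ij}t_j|$. The matrix $\mathbb E\,Y^U$ is metric and has $(0,i)$ entry $t_i$, so it gives the required pair. □

### 3.2 The Additive Limit

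For the lower order term, we use the following theorem from [8]. Suppose that a graph has nonnegative edge weights $w$ and lengths $d$, and that $r\ge2$ given vertex pairs are each at distance at least one. Then some edge set of weight at most $c_0\log r\cdot\sum_ew_ed_e$ separates all these pairs, where $c_0$ is an absolute constant. We include the standard consequence for signed graphs.

**Lemma 5.** *There is a number $\rho_n\ge1$ with $\rho_n=O(\log n)$ such that the following holds. For every metric matrix $Y$ on $V$ and all weights $w'\ge0$ on $E$, some $s\in\{\pm1\}^V$ satisfies*
$$\sum_{ij\in E} w'_{ij}\,d_{ij}(ss^{\mathsf T})\le\rho_n\sum_{ij\in E} w'_{ij}\,d_{ij}(Y).$$

*Proof.* On the vertex set $V\times\{\pm1\}$, replace each edge $ij$ by the two edges from $(i,\epsilon)$ to $(j,\sigma_{ij}\epsilon)$. Give both the weight $w'_{ij}$ and the length $d_{ij}(Y)$. Since $Y$ is metric, $\frac12(1-\epsilon\epsilon'Y_{ij})$ defines a semimetric between the vertices $(i,\epsilon)$ and $(j,\epsilon')$, and it extends these lengths. Thus $(i,1)$ and $(i,-1)$ are at distance at least one.

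Separate these $n+1$ pairs by the quoted theorem, and number the remaining components. Let $s_i=1$ if the component of $(i,1)$ precedes that of $(i,-1)$, and $s_i=-1$ otherwise. If both copies of $ij$ remain, then $s_j=\sigma_{ij}s_i$, so $d_{ij}(ss^{\mathsf T})=0$. Hence $\rho_n=\max\{1,2c_0\log(n+1)\}$ suffices. □

**Theorem 1.** *Consider any QUBO instance, any convexification $f$, and any relaxation $P\subseteq P_{\rm Lin}$.*

*(a) We have $H\le L+S$.*

*(b) If $P\subseteq P_{\rm Lin}\cap P_{\rm Tr}$, then $H\le L+(1-c/\log n)\,S$, where $c>0$ is an absolute constant.*

*(c) If $P=P_{\rm Lin}\cap P_{\rm Tr}$ and $\max\{L,S\}>0$, then*
$$H\le\max\{L,S\}+\frac{R\,S}{\max\{L,S\}} .$$

*Proof.* Let $(x^*,X^*)$ be optimal for $P$, with matrix $Y^*$. By (4), $\mu(x^*)\le L$.

(a) Lemma 3 gives $f(x^*)-\tau\le L+S$. Now apply Lemma 2.

(b) Take the numbers $\kappa_{ij}$ belonging to $x^*$, and put $\Lambda:=\sum w_{ij}\kappa_{ij}d_{ij}(Y^*)$. We use (5) with two choices of $Y$. One is an optimal SDP solution. The other is the matrix $ss^{\mathsf T}$ that Lemma 5 yields for $Y^*$ and the weights $w_{ij}\kappa_{ij}$. Together with (4), this gives
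$$f(x^*)-\tau\le L-\tfrac12\Lambda+S',\qquad S':=\min\{S,\rho_n\Lambda\}.$$
Since $\Lambda\ge S'/\rho_n$ and $S'\le S$, the right-hand side is at most $L+(1-\frac1{2\rho_n})S$. Lemma 2 completes the argument.

(c) Let $x'$ be the first component of an optimal point of $P_{\rm Lin}$, so that $\mu(x')\le R$. By Lemma 4, there is a point $(x',X')\in P$ with $g(x',X')-\tau\le R+L$.

*Case $S\ge L$.* Lemma 3 gives $f(x')-\tau\le R+S$. So Lemma 2 yields $H\le R+S$, as claimed.

*Case $S<L$.* Put $\lambda:=S/L$ and $(x,X):=(1-\lambda)(x^*,X^*)+\lambda(x',X')$. Then $g(x,X)-\tau\le L+\lambda R$. By Lemma 3 and the convexity of $\mu$,
$$f(x)-\tau\le(1-\lambda)L+\lambda R+S=L+\lambda R .$$
Lemma 2 yields $H\le L+RS/L$. □

The proof uses only that $f(x)\le g(x,X)$ on SDP-feasible pairs. Theorem 1 therefore remains true if the gradient inequalities of all convexifications are added at once.

By (c), the gain over $\max\{L,S\}$ is at most $R$. Choosing $Y_{0i}=0$ for all $i\ge1$ and $Y_{ij}=\sigma_{ij}$ on the other edges shows that
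$$R\le\tfrac12\|A\mathbf 1+b\|_1 .\tag{6}$$
For the QCR convexification, Theorem 3 of [12] is the case in which the right-hand side vanishes.

## 4 Maximum Cut Instances Attaining the Limit

Let $G$ be a simple unweighted graph on $V=\{0,\dots,n\}$. Its Maximum Cut instance *with vertex $0$ fixed* is
$$\gamma(x)=-\sum_{ij\in E(G)}(x_i-x_j)^2,\qquad x_0=0 .$$
The signed graph of this instance is $G$, with all signs equal to $-1$. Thus $\tau=-|E(G)|$, and $\gamma-\tau$ counts the uncut edges.

If no vertex is fixed, the signed graph merely gains an isolated vertex. The optimum, the triangle bound and the SDP bound are therefore the same in both encodings.

Our graphs have two parts. In a *core*, the SDP detects all uncut edges and the LP almost none. In a family of path *bundles*, the roles are reversed. We attach the core to the bundles in such a way that one tangent plane of the QCR convexification passes the contribution of the core to the LP.

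### 4.1 The Core Graph

**Lemma 6.** *Let $k\ge20$, and let $m$ be a positive multiple of $2^k$. There are a simple $2k$-regular graph $K$ on $m$ vertices, a vector $\chi\in\{\pm1\}^m$, and an integer $h$ with $k/5<h\le k$ that have the following properties.*

*(i) Every vertex has exactly $h$ neighbors with the same value of $\chi$.*

*(ii) The smallest eigenvalue of the adjacency matrix $A_K$ is $2h-2k$, with eigenvector $\chi$.*

*(iii) Some metric matrix $Y^K$ satisfies $\sum_{ij\in E(K)}\frac12(1+Y^K_{ij})=5m$.*

*Proof.* The properties are preserved by taking disjoint copies, so assume $m=2^k$. Choose $a_1,\dots,a_{2k}\in\mathbb F_2^k$ independently and uniformly. For $v\in\mathbb F_2^k$, let $h(v)$ be the number of indices $j$ with $v\cdot a_j=0$.

The binary entropy of $1/10$ is below $0.47$, so there are at most $2^{0.94k}$ index sets of size at most $k/5$. By the union bound, each of the following events has probability at most $2^{-0.06k}$:

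- The vectors in some nonempty index set of size at most $k/5$ sum to zero.
- Some $v\neq0$ has $h(v)\le k/5$.

As $2\cdot2^{-0.06k}<1$, we can avoid both events. In particular, the $a_j$ are then distinct and nonzero. Let $K$ be the Cayley graph of $\mathbb F_2^k$ with these generators.

The characters $y\mapsto(-1)^{v\cdot y}$ form an eigenbasis of $A_K$, with eigenvalues $2h(v)-2k$. Let $h$ be the minimum of $h(v)$, and let $\chi$ be a character attaining it. The average of $h(v)$ over all $v$ is $k$, so $k/5<h\le k$. This proves (i) and (ii).

For (iii), we use Barahona's projection theorem [1]. A vector $\zeta\in[0,1]^{E(K)}$ has the form $\zeta_{ij}=\frac12(1-Y_{ij})$ for a metric matrix $Y$ if and only if
$$\sum_{e\in F}(1-\zeta_e)+\sum_{e\in Z\setminus F}\zeta_e\ge1$$
for every cycle $Z$ and every $F\subseteq Z$ of odd size. Take $\zeta_e=1-5/k$ for all $e$. If $F\ne Z$, both sums are nonempty and the inequality holds. If $F=Z$, the cycle is odd. The generators that it uses an odd number of times then form a nonempty set with sum zero. So $|Z|>k/5$, and the inequality holds again. Since $K$ has $km$ edges, (iii) follows. □

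Let $C:=hm/2$ be the number of edges of $K$ left uncut by $\chi$. Then
$$km/10<C\le km/2 .\tag{7}$$

### 4.2 The Construction

Fix $K$ as in Lemma 6 and an integer $N\ge m$. Put $M:=30k+1$ and $\ell:=12kM$. The graph $G$ consists of vertex $0$, of $N$ bundles that meet only in $0$, and of the core edges.

- Each bundle has a vertex called its *tip*. The tip is joined to $0$ by a *direct edge* and by $M$ paths of length $\ell$.
- Each of the first $m$ bundles has two further paths from $0$ to its tip, of lengths $4$ and $6$. All paths are internally disjoint.
- The $j$-th vertex of $K$ is identified with the midpoint of a path in bundle $j$. This is the path of length $4$ if $\chi_j=1$, and the path of length $6$ if $\chi_j=-1$.

Below, the word "path" excludes the direct edges. The number of variables is $n=O(k^3N)$, and all vertices other than $0$ have degree at most $31k$.

**Theorem 2.** *The Maximum Cut instance of $G$ with vertex $0$ fixed has a unique QCR convexification $f$, and the following holds for this $f$.*

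*(a) The standard linearization together with one gradient inequality has optimal value $\gamma^*$. For every relaxation $P$, we have $H=\gamma^*-\tau=N+C$.*

*(b) For $P=P_{\rm Lin}\cap P_{\rm Tr}$,*
$$N\le R\le L\le N+6m\qquad\text{and}\qquad C\le S\le C+m+\frac N{4k}.$$

*Proof.* We first change coordinates and identify $f$. Then we prove (a) and (b).

*Coordinates.* Let $s^*\in\{\pm1\}^V$ have $s^*_0=1$ and alternate along every path. All paths have even length, so all tips receive the sign $1$. On the core, $s^*$ equals $\chi$. The uncut edges are the $N$ direct edges and $C$ core edges.

Put $z_v:=x_v$ if $s^*_v=1$, and $z_v:=1-x_v$ otherwise. This substitution changes the signs of some rows and columns of $Y$. It preserves $P_{\rm Lin}$, SDP-feasibility, convexifications and gradient inequalities. The cut $s^*$ becomes $z=0$.

Define
$$B:=\mathrm{Diag}(\chi)\big(A_K-(2h-2k)I\big)\mathrm{Diag}(\chi).$$
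By Lemma 6(ii), $B\succeq0$ and $B\mathbf 1=0$. A sign vector $s$ on the core leaves $km/2+\frac14s^{\mathsf T}A_Ks$ core edges uncut. With $s_v=\chi_v(1-2z_v)$, this number is $C+z_K^{\mathsf T}Bz_K$, where $z_K$ is the restriction of $z$ to the core.

Let $T$ be the set of tips, and let $E'$ be the set of path edges. For any numbers $\nu_v$, the function
$$f(z):=\tau+C+z_K^{\mathsf T}Bz_K+\sum_{ij\in E'}(z_i-z_j)^2+\sum_{v\in T}(1-z_v)^2+\sum_{v\ne0}\nu_vz_v(1-z_v)\tag{8}$$
agrees with the objective on binary points.

*The QCR convexification.* Consider a bundle whose paths $p$ have lengths $\ell_p$. We have $\sum_p1/\ell_p\le\frac5{12}+\frac1{12k}\le\frac12$. Therefore the equation
$$\sum_p\sin(\theta/\ell_p)=\sin\theta\tag{9}$$
has a solution $\theta\in(\pi/2,\pi)$. Indeed, its left-hand side is at most $\pi/4$ at $\theta=\pi/2$, and it is positive at $\theta=\pi$. We choose the same solution for the first $m$ bundles.

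Put $\alpha_p:=\theta/\ell_p$. Give the vertex $v$ at position $i$ on path $p$, counted from vertex $0$, the angle $\phi_v:=i\alpha_p$. The tip then has angle $\theta$, and all core vertices have one common angle. Define
$$\nu_v:=\begin{cases}2-2\cos\alpha_p&\text{if $v$ is an inner vertex of path $p$,}\\[2pt] 1+\cos\theta+\sum_p(1-\cos\alpha_p)&\text{if $v$ is the tip.}\end{cases}$$
For $v\ne0$, let $\xi_v:=\sin\phi_v>0$ and $\bar z_v:=\frac12(1-\cos\phi_v)\in(0,1)$. Both vectors are constant on the core, so $B\xi_K=B\bar z_K=0$.

The quadratic part of (8) has the matrix $Q=Q_0+B$, where $B$ is padded with zeros. The matrix $Q_0$ has the entry $-1$ for each path edge not containing $0$, and no other off-diagonal entries. Its diagonal entry is $2\cos\alpha_p$ at an inner vertex and $\sum_p\cos\alpha_p-\cos\theta$ at a tip. At an inner vertex,
$$(Q_0\xi)_v=2\cos\alpha_p\sin\phi_v-\sin(\phi_v-\alpha_p)-\sin(\phi_v+\alpha_p)=0 .$$
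At a tip, (9) gives
$$(Q_0\xi)_v=\Big(\sum_p\cos\alpha_p-\cos\theta\Big)\sin\theta-\sum_p\sin(\theta-\alpha_p)=\cos\theta\Big(\sum_p\sin\alpha_p-\sin\theta\Big)=0 .$$
From $Q_0\xi=0$ we obtain the identity
$$z^{\mathsf T}Q_0z=\sum_{ij\in E':\ i,j\ne0}\xi_i\xi_j\Big(\frac{z_i}{\xi_i}-\frac{z_j}{\xi_j}\Big)^2 .$$
Hence $Q\succeq0$ and $Q\xi=0$. In particular, $f$ is a convexification.

Next, we check that $\nabla f(\bar z)=0$. The partial derivative at an inner vertex is
$$\cos(\phi_v-\alpha_p)+\cos(\phi_v+\alpha_p)-2\cos\phi_v+\nu_v\cos\phi_v=0 .$$
At a tip, it is
$$\sum_p\big(\cos(\theta-\alpha_p)-\cos\theta\big)-(1+\cos\theta)+\nu_v\cos\theta=\sin\theta\sum_p\sin\alpha_p-1+\cos^2\theta,$$
which vanishes by (9). The matrix $\Sigma:=\frac14\xi\xi^{\mathsf T}$ has diagonal entries $\bar z_v(1-\bar z_v)$ and satisfies $Q\Sigma=0$. By Lemma 1, $f$ is the unique QCR convexification.

*Part (a).* All $\nu_v$ are nonnegative. For a core vertex, $\nu_v\ge2-2\cos(\pi/12)>1/15$. Put
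$$D:=\sum_{v\in V(K)}z_v-30\sum_{v\in T}z_v .$$
For $z\in[0,1]^n$, the gradient inequality with reference point $0$ implies
$$g-\tau\ \ge\ N+C+\sum_{v\ne0}\nu_vz_v-2\sum_{v\in T}z_v\ \ge\ N+C+\frac D{15}.\tag{10}$$

On the other hand, $\mu_{ij}=|z_i-z_j|$ for the edges cut by $s^*$, and $\mu_{ij}=|1-z_i-z_j|$ for the other edges. In a bundle with tip $v$, each path therefore contributes at least $z_v$ to $\mu$, and the direct edge contributes $1-z_v$. By Lemma 6(i), the core edges contribute at least $C-h\sum_{v\in V(K)}z_v$. Using (4), $h\le k$ and $M-1=30k$, we obtain on $P_{\rm Lin}$
$$g-\tau\ \ge\ N+C-kD .\tag{11}$$

Whatever the sign of $D$, one of (10) and (11) gives $g-\tau\ge N+C$. The cut $s^*$ attains this value, which proves (a).

*Part (b).* In every bundle, the direct edge and one path together contribute at least $1$ to $\mu$. Hence $R\ge N$.

For the upper bound on $L$, take the block diagonal matrix that equals $Y^K$ on the core and has entries $s^*_is^*_j$ on the remaining vertices. This matrix is metric. The direct edges cost $N$, the core edges cost $5m$, and the $2m$ path edges at core vertices cost $\frac12$ each. All other edges cost nothing. So $L\le N+6m$.

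For any correlation matrix, the core edges cost at least $km/2+\frac14(2h-2k)m=C$ by Lemma 6(ii). Hence $S\ge C$.

For the upper bound on $S$, assign the unit vector $s^*_v(\cos\psi_v,\sin\psi_v)$ to each vertex $v$. Take $\psi_v=0$ at vertex $0$ and throughout the first $m$ bundles. These bundles and the core then cost $m+C$. In every other bundle, take $\psi_v=i\pi/\ell$ at position $i$ of each path. The direct edge of such a bundle costs nothing, and its paths cost
$$M\ell\sin^2\frac{\pi}{2\ell}\le\frac{\pi^2}{48k}<\frac1{4k}.$$
Summing over the bundles completes the proof. □

### 4.3 Consequences

Fix $a>0$, take $m=2^k$ and $N=\lceil aC\rceil$, and let $k\to\infty$. By (7) and Theorem 2,
$$L/S\to a,\qquad R/L\to1,\qquad H/(L+S)\to1 .$$
Thus parts (a) and (c) of Theorem 1 are asymptotically tight for every positive proportion between $L$ and $S$. The order of the correction term in part (b) is also best possible.

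**Corollary 1.** *Let $P=P_{\rm Lin}\cap P_{\rm Tr}$, and let $f$ be a QCR convexification. The supremum of $H/\max\{L,S\}$ over all instances with at most $n$ variables and $\max\{L,S\}>0$ is $2-\Theta(1/\log n)$ as $n\to\infty$. The same holds for the subclass of unweighted Maximum Cut instances with one vertex fixed.*

*Proof.* Theorem 1(b) gives the upper bound. For the lower bound, take $N=C$, which is admissible by (7). Theorem 2 and (7) give
$$H=\gamma^*-\tau=2C\qquad\text{and}\qquad\max\{L,S\}\le(1+60/k)\,C .\tag{12}$$
Choose $k=\lfloor\frac12\log_2n\rfloor$ and $m=2^k$. The instance then has $O(k^42^k)$ variables, which is at most $n$ for large $n$. □

The gain cannot be recovered by a moderate amount of branching. Consider a binary tree that branches on single variables. At each node, take the better of the triangle bound and the SDP bound of the subproblem. This dominates every convexification that could be recomputed at that node.

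**Corollary 2.** *For every $\varepsilon\in(0,\frac12)$, there are $c_\varepsilon>0$ and arbitrarily large unweighted Maximum Cut instances with one vertex fixed that have the following properties. The standard linearization with one gradient inequality of the QCR convexification is exact. Every tree as above whose leaves all have a bound of at least $\tau+(\frac12+\varepsilon)(\gamma^*-\tau)$ has at least $2^{c_\varepsilon n}$ leaves.*

*Proof.* Fix $k=\lceil60/\varepsilon\rceil$, let $m$ run through the multiples of $2^k$, and take $N=C$.

A variable $x_v$ can be fixed in a matrix $Y$ by making vertex $v$ a copy or a negated copy of vertex $0$. This operation preserves metric matrices and correlation matrices. It affects only the edges at $v$, so it increases (2) by at most $31k$.

By (12), a node at depth $j$ thus has a bound of at most $\tau+(1+\varepsilon)C+31kj$. A leaf must reach $\tau+(1+2\varepsilon)C$, so every leaf has depth at least $\varepsilon C/(31k)$. Since $n=O(k^3C)$, the claim follows. □

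## 5 A Special Case Concerning Nonnegative Off-Diagonal Costs

For the gka-b instances, Table 1 of [12] shows that gradient inequalities reduce the absolute value of the bound by factors of up to about $2.4$. This is consistent with Theorem 1, because the reference value there is $\gamma(0)=0$ instead of $\tau$. These instances have nonnegative off-diagonal costs. For this class, we can also determine the worst case on the unshifted scale.

**Proposition 1.** *Let $n\ge3$ and $P=P_{\rm Lin}\cap P_{\rm Tr}$, and let $f$ be a QCR convexification. If $A_{ij}\ge0$ for all $i\ne j$, then*
$$\min\{|g^*_{\rm Lin+Tr}|,\ |g^*_{\rm SDP+Eq}|\}\ \le\ \frac n3\,|g^*_{\nabla+P}| .$$
*For every $n\ge3$, equality holds for an instance with $g^*_{\nabla+P}=\gamma^*=-1$.*

*Proof.* For $(x,X)\in P$, write $g=g_1+g_2$, where $g_1=\sum_i(A_{ii}+b_i)x_i$ and $g_2=\sum_{i\ne j}A_{ij}X_{ij}\ge0$. On three variables, the McCormick and triangle inequalities describe the convex hull of the binary points [13]. So the terms of $g$ belonging to any three variables sum to at least $\gamma^*$. Averaging over all triples gives
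$$\gamma^*\le\frac3ng_1+\frac6{n(n-1)}g_2\le\frac3ng .$$
Hence $0\ge g^*_{\rm Lin+Tr}\ge\frac n3\gamma^*\ge\frac n3g^*_{\nabla+P}$, which proves the inequality.

For equality, let $a:=2n$, $A:=a(\mathbf 1\mathbf 1^{\mathsf T}-I)$ and $b:=-\mathbf 1$, and write $r:=\mathbf 1^{\mathsf T}x$. On binary points, $\gamma=ar(r-1)-r$, so $\gamma^*=-1$. The point $(\mathbf 1/3,I/3)$ lies in $P$, and thus $g^*_{\rm Lin+Tr}=-n/3$.

The function $f=ar^2-(a+1)r$ is the unique QCR convexification. This follows from Lemma 1, with $\bar x=\frac{a+1}{2an}\mathbf 1$ and with $\Sigma$ a positive multiple of $I-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. Therefore $g^*_{\rm SDP+Eq}=-(a+1)^2/(4a)<-n/2$.

Finally, $g\ge-r$ holds on $P$, and the gradient inequality at a standard unit vector reads $g\ge-1+(a-1)(r-1)$. Together, they imply $g\ge-1$. □

## 6 Conclusion

Measured from the termwise bound, gradient inequalities can at best add the SDP bound to that of a linear relaxation contained in the standard linearization. For the triangle relaxation with the QCR method, the largest possible factor is $2-\Theta(1/\log n)$, and it occurs on unweighted Maximum Cut instances. The absence of a gain for Maximum Cut in [12] is therefore tied to the symmetric encoding. By Theorem 1(c) and (6), fixing a vertex can gain at most half of its weighted degree, so a vertex of large degree is necessary in examples like ours.

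These are worst-case statements. The limit $L+S$ is informative only when it lies below $\gamma^*-\tau$, and we do not claim that it predicts the gains on benchmark instances. Our extremal graphs consist mostly of long paths, so their gain is small relative to the size of the maximum cut. The sharp constant on that scale remains open.
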